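\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\DeclareMathOperator{\Goal}{Goal}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\pr}{pr}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\ins}[1]{\mathtt{#1}}

\begin{document}
\title{On Subgame Perfect Equilibria in One-Clock Priced Timed Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider multiplayer turn-based timed games with one clock and non-negative prices, where each player minimizes the cost of reaching his target. Their zero-sum version is decidable. We show that the constrained existence of a pure subgame perfect equilibrium (SPE) is undecidable, and even $\Sigma^1_1$-hard, with two players and a clock that is never reset. We also show that a gap version of the problem, in which players ignore savings of at most $\eps$ and cap their future cost at a given bound, is EXPTIME-complete. The algorithm allows any number of players and arbitrary resets.

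\keywords{priced timed games \and subgame perfect equilibria \and constrained existence problem \and undecidability \and approximation}
\end{abstract}

\section{Introduction}

\subsubsection*{Games.}
A system whose components pursue different goals can be modeled as a \emph{multiplayer non zero-sum game} on a graph. Its rational behaviors are described by \emph{subgame perfect equilibria} (SPEs): strategy profiles from which nobody wants to deviate after any history. The \emph{constrained existence problem} asks whether some SPE meets given bounds on the costs of the players. On finite graphs, when each player minimizes the number of steps to his target, it is PSPACE-complete~\cite{BBGRB}.

\subsubsection*{Priced timed games.}
Brihaye and Goeminne~\cite{BG} brought SPEs to games on timed automata~\cite{AD}. For Boolean reachability objectives, they proved that SPEs transfer between a timed game and its region quotient, and that constrained existence is EXPTIME-complete. Regions, however, do not record how much a player spends on the way to his target. The standard model for this is that of \emph{priced timed games}~\cite{ABM,BCFL}. With non-negative prices, zero-sum priced timed games are undecidable with three clocks~\cite{BBM06} and even with two~\cite{GOVW}, and they are solvable in exponential time with one~\cite{BLMR,HIM}. One clock is therefore the natural setting in which to hope for a quantitative version of~\cite{BG}.

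\subsubsection*{Main contributions and organization of the paper.}
We settle this case for turn-based games with non-negative prices and pure strategies.

First, \emph{the constrained existence problem is $\Sigma^1_1$-hard} (Theorem~\ref{thm:undec}). Thus neither it nor its complement is recursively enumerable. This holds with two players, no reset, no urgent location, and only the guards $x\le2$ and $x=2$. It is already undecidable whether some SPE lets both players reach their targets. With a strict guard, the mere existence of an SPE is $\Sigma^1_1$-hard.

Second, \emph{the gap problem is EXPTIME-complete} (Theorem~\ref{thm:gap}). Here one must distinguish games with a suitable SPE from games without even an approximate one. In an approximate SPE, players ignore savings of at most $\eps$ and treat all future costs above $B$ as equal. Both $\eps$ and $B$ are given in binary. The algorithm needs no assumption on the number of players, the resets, the guards or the cycles of price zero. It is pseudo-polynomial for a fixed number of players.

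In Section~\ref{sec:grid}, we transfer approximate SPEs between a game and a discretization of it, and derive the algorithm. The difficulty is that a rounding error may be repeated after each of unboundedly many resets. In Section~\ref{sec:prog}, we show that the incentives of two players can force arithmetic operations on the clock, and that the credibility of a threat can act as a subroutine call. Both lower bounds are derived from this construction in Section~\ref{sec:appl}.

\subsubsection*{Related works.}
Nash equilibria in timed games with Boolean objectives are studied in~\cite{BBM10}. Zero-sum one-clock priced games are PSPACE-hard~\cite{FIS} and solvable in pseudo-polynomial time~\cite{BGHLM}. Values of time-bounded zero-sum priced games are approximated in~\cite{VO}. SPEs are known to be undecidable in energy games~\cite{BRB23}, where weights of both signs provide counters. A gap formulation similar to ours is used for Nash equilibria of stochastic games in~\cite{BHT}.

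Several of our ingredients come from earlier work. Choosing a witness history in each class is the method of~\cite{BG}, and keeping one punishment per deviator goes back to Abreu~\cite{Abreu}. Our discretization refines the corner-point abstraction~\cite{BBL}, and uses a rounding argument of the kind found in~\cite{Tijdeman,Knuth}. Games between a Prover and a Challenger are used for SPEs in~\cite{BRB21}. Counter machines are encoded in bounded time by shrinking values in~\cite{BDGORW}, and letting a player challenge a test in a side branch is standard in priced games~\cite{BBM06}. Our default punishment works like the equilibrium of the centipede game~\cite{Rosenthal}.

\section{Preliminaries}

\subsubsection*{One-clock priced timed games.}
A \emph{priced automaton} has a finite set of players $\Pi$, a finite set of locations $L$ partitioned between them, an initial location $\ell_0$, a target $\Goal_i\subseteq L$ for each player, one clock $x$, and finitely many transitions. A transition $t$ has a source, a destination and a \emph{guard}, which is an interval with endpoints in $\mathbb N\cup\{\infty\}$. It may reset $x$. Each player $i$ has non-negative rational \emph{rates} $\rate_i(\ell)$ and \emph{weights} $\wt_i(t)$. All numbers are written in binary.

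The associated game $\G$ has vertices $(\ell,\nu)\in L\times\mathbb R_{\ge0}$ and starts in $(\ell_0,0)$. In $(\ell,\nu)$, the owner of $\ell$ chooses a \emph{move} $m=(d,t)$, where $d\ge0$, the transition $t$ leads from $\ell$ to some $\ell'$, and $\nu+d$ satisfies its guard. The next vertex is $(\ell',0)$ if $t$ resets the clock, and $(\ell',\nu+d)$ otherwise. Every player $i$ pays the \emph{price} $\pr_i(m)=d\cdot\rate_i(\ell)+\wt_i(t)$. Prices add up along paths. We assume that every reachable vertex has a move.

\emph{Plays} are infinite paths and \emph{histories} are finite paths from the initial vertex. Both record the moves. The \emph{cost} $\Cost_i(\rho)$ of a play is the price paid by Player~$i$ until the first visit to $\Goal_i$. If there is such a visit, Player~$i$ \emph{wins}. Otherwise his cost is $\infty$.

\subsubsection*{Subgame perfect equilibria.}
A \emph{strategy profile} $\sigma$ prescribes a move after every history $h$. Following it from the end of $h$ gives a play, the \emph{outcome after $h$}. We write $c_i(h)$ for the cost of this play to Player~$i$, without the price of $h$. We write $b_i(h)$ for the infimum of the costs he can obtain after $h$ when the other players follow $\sigma$. Both numbers are $0$ if $h$ visits $\Goal_i$. The cost vector of the outcome from the initial vertex is $\Cost(\sigma)$.

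\begin{definition}[SPE and approximate SPE]
The profile $\sigma$ is an \emph{SPE} if $c_i(h)\le b_i(h)$ for all $h$ and $i$. For $\eps\ge0$ and an integer $B\ge1$, it is an \emph{$(\eps,B)$-SPE} if $\min(B,c_i(h))\le b_i(h)+\eps$ for all $h$ and $i$.
\end{definition}

An SPE is a $(0,B)$-SPE for every $B$. The cap applies to future costs only, so the condition does not weaken after expensive histories. In an $(\eps,B)$-SPE, no deviation in any subgame raises the gain $1/(1+\text{future cost})$ by more than $\eps+1/B$. When all prices are zero, this is the Boolean gain of~\cite{BG}.

We use the \emph{one-step deviation principle}. Suppose that $c_i(h)\le\pr_i(m)+c_i(hm)$ whenever Player~$i$ can play $m$ after $h$. Then $\sigma$ is an SPE. Indeed, a deviation of finite cost reaches $\Goal_i$ after finitely many moves, and the inequalities can be summed along them.

\subsubsection*{Studied problems.}
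In both problems, the input contains a priced automaton and thresholds $\lo,\hi\in(\mathbb Q\cup\{\infty\})^\Pi$.

\begin{definition}[Constrained existence problem]
Decide whether $\G$ has an SPE $\sigma$ with $\lo\le\Cost(\sigma)\le\hi$.
\end{definition}

\begin{definition}[Gap problem]
Given also a rational $\eps>0$ and an integer $B\ge1$, answer ``yes'' if $\G$ has an SPE $\sigma$ with $\lo\le\Cost(\sigma)\le\hi$. Answer ``no'' if it has no $(\eps,B)$-SPE $\sigma$ with $\lo-\eps\le\Cost(\sigma)\le\hi+\eps$. Otherwise either answer is allowed.
\end{definition}

\section{SPE in a game and its grid game}\label{sec:grid}

In this section, we define a discrete version of $\G$ and show that approximate SPEs transfer in both directions. The omitted proofs are in Appendix~\ref{app:grid}.

We make two normalizations. We multiply prices, thresholds, $\eps$ and $B$ by a common denominator, so that rates and weights are integers. As in the extended game of~\cite{BG,BBGRB}, we store in the location the set of players who have already won, and we set their prices to zero. Thus $\Goal_i$ is never left, and Player~$i$ pays nothing there. Let $k=|\Pi|$, and let $n\le2^k|L|$ be the new number of locations. Let the integers $M,R\ge1$ bound the finite guard constants and the rates, respectively.

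\subsection{Grid game}

The \emph{regions} are $\{0\}<(0,1)<\{1\}<\dots<\{M\}<(M,\infty)$. Fix $\delta=1/N$ with $N$ a positive integer. A value is \emph{admissible} for a region $r$ if it is a multiple of $\delta$ in the closure of $r$.

\begin{definition}[Grid game]
The vertices of $\G_\delta$ are the triples $(\ell,r,\nu)$ with $\nu$ admissible for $r$, and the initial vertex is $(\ell_0,\{0\},0)$. A move consists of a transition $t$ from $\ell$ to some $\ell'$, a region $r'\ge r$ contained in its guard, and a value $\nu'\ge\nu$ admissible for $r'$. Its prices are those of $(\nu'-\nu,t)$. It leads to $(\ell',r',\nu')$, or to $(\ell',\{0\},0)$ if $t$ resets the clock.
\end{definition}

The game $\G$ has the same description, with ``admissible for $r$'' meaning ``in $r$''. Both games allow the same sequences of transitions and regions. A vertex of $\G$ and a vertex of $\G_\delta$ are \emph{close} if they have the same location and region, and their values differ by at most $\delta$. Put
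\[
\kappa=(n+2)\delta,\qquad \Delta=4(M+1)R\kappa .
\]

We compare the games in two ways. The first needs no knowledge of future moves, but stops at the next reset.

\begin{lemma}\label{lem:online}
Start from two close vertices. In each round, an arbitrary move is made in one of the two games, which may change from round to round. It can be answered by a move of the other game with the same transition and region, so that the following holds. After every round, up to and including the first reset, the total prices in the two games differ by at most $\Delta$ for every player.
\end{lemma}

The second allows any number of resets, but needs the whole play in advance.

\begin{lemma}\label{lem:offline}
Every play of either game from a vertex $(\ell,\{0\},0)$ has a \emph{copy} in the other game: a play with the same transitions and with close vertices at every position, such that the prices of prefixes of equal length differ by at most $\Delta$ for every player.
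\end{lemma}

\subsection{Existence of approximate SPE}

\begin{theorem}\label{thm:transfer}
Let $\alpha\ge0$, $\eps>0$ and $K=kn(\lfloor4B/\eps\rfloor+1)^{2k}$, and suppose that $(5K+7)\Delta\le\eps/2$. If one of $\G,\G_\delta$ has an $(\alpha,B)$-SPE $\sigma$, then the other has an $(\alpha+\eps,B)$-SPE $\tau$ whose outcome has the same winners. The costs of each winner under $\sigma$ and $\tau$ differ by at most $\eps$.
\end{theorem}

The profile $\tau$ follows a copy of the outcome of $\sigma$. After a deviation, it imitates $\sigma$ by Lemma~\ref{lem:online} until the next reset. It then restarts from one of at most $K$ witness histories. Since prices are non-negative, a deviator gains nothing by causing the same restart twice. He can therefore collect only $O(K)$ rounding errors, and $K$ does not depend on $\delta$.

\subsection{Complexity results}

\begin{lemma}\label{lem:buchi}
Let $\alpha\ge0$ be rational, and let $B$ exceed all finite thresholds. One can decide whether $\G_\delta$ has an $(\alpha,B)$-SPE $\sigma$ with $\lo\le\Cost(\sigma)\le\hi$ in time polynomial in the input size, $n$, $M$ and $(B/\delta+2)^k$.
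\end{lemma}

\begin{proposition}\label{prop:upper}
The gap problem is in EXPTIME. For a fixed number of players and integer rates and weights, it is solvable in time polynomial in the input size, $M$, $R$, $B$, $1/\eps$ and the largest finite threshold.
\end{proposition}

\begin{proof}
An answer that is correct for a smaller $\eps$ and a larger $B$ is correct for the given ones. So assume that $\eps\le1$ and that $B-1$ exceeds all finite thresholds. Take the largest $\delta$ for which Theorem~\ref{thm:transfer} applies with $\eps/2$ in place of $\eps$. Using Lemma~\ref{lem:buchi}, answer ``yes'' exactly when $\G_\delta$ has an $(\eps/2,B)$-SPE with cost between $\lo-\eps/2$ and $\hi+\eps/2$.

If $\G$ has an SPE within the thresholds, the theorem with $\alpha=0$ shows that we answer ``yes''. If we answer ``yes'', the theorem with $\alpha=\eps/2$ gives an $(\eps,B)$-SPE of $\G$ with cost between $\lo-\eps$ and $\hi+\eps$. Finally $1/\delta=O(KMRn/\eps)$, which gives both time bounds. \qed
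\end{proof}

\section{Register programs and their games}\label{sec:prog}

In this section, we introduce programs with one non-decreasing real register and turn each of them into a two-player game without resets. The omitted proofs are in Appendix~\ref{app:prog}.

\subsection{Register programs}

A \emph{program} $\Prog$ has an integer bound $C\ge1$, a finite set of states and an initial state $q_0$. A \emph{configuration} is a pair $(q,u)$ of a state and a number $u\in[-C,C]$. Each state $q$ carries one of the following instructions.
\begin{itemize}
\item $\ins{goto}\ S$, for a set of states $S$: step to $(q',u)$ for some $q'\in S$.
\item $\ins{mult}(\mu);q'$, for $\mu\in\mathbb Q_{>0}\cup\{-1/2\}$: step to $(q',\mu u)$, provided $u\le\mu u\le C$.
\item $\ins{call}(D,p);q'$, where $p$ is a state and $D$ is either the function $D(u)=-u/4$ or a constant in $\{1,\dots,C\}$: step to $(q',u)$. If $D(u)>0$, this step \emph{calls} the pair $(p,u+2D(u))$.
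\item $\ins{stop}$: terminate.
\item $\ins{end}$: terminate, provided $u=C$.
\end{itemize}

\begin{definition}[Acceptance]
A set $X$ of configurations is \emph{closed} if from each element of $X$ there is a finite terminating run all of whose called pairs are in $X$. The program \emph{accepts} if $(q_0,-C)$ belongs to a closed set.
\end{definition}

Each run must be finite, but calls may be nested to infinite depth.

\subsection{The game of a program}

The game $\G_\Prog$ has two players and never resets its clock. Unless stated otherwise, guards are $x\le2C$ and weights are zero. We describe the clock by $u=x-C\in[-C,C]$.

We measure costs against the baseline $\beta(u)=3(2C-u)$. For a profile and a history $h$ ending at time $u$, the \emph{surplus} of Player~$i$ is $y_i(h)=c_i(h)-\beta(u)$. A location has \emph{surplus rates} $(s_1,s_2)$ if its rates are $(3+s_1,3+s_2)$. Thus a delay $d$ there contributes $s_id$ to the surplus of Player~$i$.

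\paragraph{Exits.}
Let each of $\theta_1,\theta_2$ be either $\infty$ or an affine function of $u$, with slope $a_i\in[-3,3]$ and with $|\theta_i|\le3C$ on $[-C,C]$. An \emph{exit} $\langle\theta_1,\theta_2\rangle$ is a transition to a fresh location with rates $3-a_i$. The only transition from that location has guard $x=2C$ and weights $3C+\theta_i(C)$. It leads to a sink with a self-loop, which belongs to $\Goal_i$ exactly when $\theta_i\ne\infty$. If $\theta_i=\infty$, the rate and weight of Player~$i$ are zero. The owners of these two locations do not matter, and there are no other targets.

Once the exit is taken at time $u$, the remaining cost of Player~$i$ is $\beta(u)+\theta_i(u)$. When finite, this is at most $12C$.

\paragraph{Locations.}
We use five kinds of locations. The exit in the last column is the \emph{default exit} of the location.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
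\hline
Kind & Owner & Surplus rates & Default exit\\ \hline
checkpoint $P_1(\theta)$ & 1 & $(3,3)$ & $\langle\theta,\infty\rangle$\\
checkpoint $P_2(\theta)$ & 2 & $(3,3)$ & $\langle\infty,\theta\rangle$\\
corridor $W(s_1,s_2)$ & 2 & $(s_1,s_2)$ & none\\
offer $O$ & 1 & $(3,3)$ & none\\
reply $Z(D)$ & 2 & $(0,3)$ & $\langle-3D,-D\rangle$\\ \hline
\end{tabular}
\end{center}

\paragraph{Instructions.}
Each state $q$ is given two fresh checkpoints $P_1(0)\to P_2(0)$. The first is the \emph{entry} $[q]$, and the game starts in $[q_0]$. The second has the following transitions besides its default exit. All displayed locations other than entries are fresh.
\begin{itemize}
\item For $\ins{goto}\ S$: a transition to $[q']$ for each $q'\in S$.
\item For $\ins{stop}$: an exit $\langle0,0\rangle$. For $\ins{end}$: the same exit with guard $x=2C$. These are the \emph{accepting exits}.
\item For $\ins{mult}(\mu);q'$, with $a=(\mu-1)/(\mu+1)\in[-3,1)$: the path
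\[
\to W(-1,1)\to P_1(au)\to P_2(-au)\to W(1,-1)\to[q'].
\]
\item For $\ins{call}(D,p);q'$: the path $\to O\to P_2(0)\to[q']$, together with the \emph{branch}
\[
O\to Z(D)\to W(-1,-1)\to P_1(\widehat D)\to P_2(0)\to W(1,0)\to[p].
\]
The transition $O\to Z(D)$ is the \emph{call transition}. It has weights $(0,13C)$. We put $\widehat D(u)=-u/3$ if $D(u)=-u/4$, and $\widehat D=D$ if $D$ is constant. In both cases
\begin{equation}\label{eq:hat}
\widehat D(u+D(u))=D(u).
\end{equation}
\end{itemize}
All rates and weights are non-negative, and the construction takes polynomial time.

\subsection{Outcome characterization}

A player passes a checkpoint only if his surplus is at most what his exit offers. On a play that takes no call transition and accepts, the two surpluses have a non-negative sum. Two checkpoints with opposite functions therefore force an equality, and this fixes the delays in a multiplication.

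At an offer, Player~1 must be deterred from calling. Player~2 is willing to punish him only if the first corridor of the branch lasts at least $D(u)$. Player~1 submits to the punishment only if the second lasts at most $D(u)$. The punishment deters him only if the second lasts at least as long as the first. Hence the threat is credible only if the program can be run from $(p,u+2D(u))$.

\begin{proposition}\label{prop:complete}
If $\Prog$ accepts, then $\G_\Prog$ has an SPE with cost $(9C,9C)$.
\end{proposition}

We prove the converse in a form that tolerates errors. Given a profile, a history is \emph{clean} if it ends in an entry, and the outcome after it takes no call transition and takes an accepting exit.

\begin{lemma}\label{lem:sound}
Let $0\le\eps<1$, and fix an $(\eps,13C)$-SPE of $\G_\Prog$.
\begin{enumerate}
\item[(i)] If $h$ ends in an entry and $c_1(h),c_2(h)$ are finite, then $h$ is clean.
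\end{enumerate}
Moreover, let $h$ be clean and let $\rho$ be the outcome after $h$.
\begin{enumerate}
\item[(ii)] The play $\rho$ spends at most $\eps$ time units in total in checkpoints and offers. Also $|y_1(h)|\le\eps$ and $y_2(h)\ge-\eps$.
\item[(iii)] If $\eps=0$ and $\rho$ enters a state with instruction $\ins{mult}(\mu);q'$ at time $u$, then it next enters $[q']$ at time $\mu u$.
\item[(iv)] If $\rho$ reaches the offer of $\ins{call}(D,p)$ at a time $u$ with $D(u)>\eps$, then some clean history ends in $[p]$ at a time $z$ with $|z-u-2D(u)|\le9\eps$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:equiv}
The program $\Prog$ accepts if and only if $\G_\Prog$ has an SPE in which both players win.
\end{proposition}

\begin{proof}
One direction is Proposition~\ref{prop:complete}. For the other, fix such an SPE and apply Lemma~\ref{lem:sound} with $\eps=0$. Let $X$ be the set of pairs $(q,u)$ such that a clean history ends in $[q]$ at time $u$. By (i), $(q_0,-C)\in X$. By (ii) and (iii), the entries visited after a clean history form a terminating run. By (iv), its called pairs are in $X$. So $X$ is closed. \qed
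\end{proof}

\section{Application to the constrained existence problem}\label{sec:appl}

\subsection{Undecidability}

\begin{theorem}\label{thm:undec}
The constrained existence problem for one-clock priced timed games is $\Sigma^1_1$-hard. This holds with two players, non-negative prices, no reset, and only the guards $x\le2$ and $x=2$. For the same games, it is $\Sigma^1_1$-hard to decide whether both players win in some SPE.
\end{theorem}

\begin{proof}
A nondeterministic two-counter machine has finitely many states. Each transition increments a counter, decrements a positive counter, or tests a counter for zero. It is $\Sigma^1_1$-hard to decide whether some computation from the initial state with zero counters visits a given state $f$ infinitely often~\cite{HPS,AH}. We build a program with $C=1$ that accepts exactly in this case.

A \emph{code} of the counter values $(m_1,m_2)$ is a number
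\[
u=-\,2^{-e}\,3^{-i_1}\,5^{-j_1}\,7^{-i_2}\,11^{-j_2},\qquad i_1-j_1=m_1,\quad i_2-j_2=m_2,
\]
with $e,i_1,j_1,i_2,j_2\in\mathbb N$. The initial value $-1$ codes $(0,0)$. All calls use $D(u)=-u/4$. On a code we have $D(u)>0$, and the called value $u/2$ codes the same counters.

The subprogram $\mathit{Zero}_1$ executes $\ins{mult}(-1/2)$, then multiplies any number of times by factors from $\{2,15,7,11\}$, and finishes with $\ins{end}$. From a code, it can terminate exactly when $i_1=j_1$. The subprogram $\mathit{Pos}_1$ executes $\ins{mult}(-1/2)$ and $\ins{mult}(3)$, then multiplies by factors from $\{2,3,15,7,11\}$, and finishes with $\ins{end}$. It can terminate exactly when $i_1>j_1$. Neither makes a call.

Each state $s$ of the machine becomes a $\ins{goto}$ state that selects a transition leaving $s$. Operations on the first counter are translated as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l}
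increment & $\ins{mult}(1/3)$\\
decrement & $\ins{call}(D,\mathit{Pos}_1);\ \ins{mult}(1/5)$\\
zero test & $\ins{call}(D,\mathit{Zero}_1)$
\end{tabular}
\end{center}
For the second counter, exchange the roles of $(3,5)$ and $(7,11)$. These multiplications are allowed because codes are negative. If the transition leads to $s'\ne f$, the program continues in $s'$. If it leads to $f$, the program executes $\ins{call}(D,f);\ins{stop}$.

Suppose that a closed set contains $(s,u)$, where $u$ is a code. In the run given by closedness, all called tests can terminate. So this run simulates a non-empty legal computation from $s$ to $f$. Its last call shows that the set contains $(f,u')$, where $u'$ codes the resulting counters. Starting from the initial configuration and iterating, we get a computation that visits $f$ infinitely often.

Conversely, cut such a computation at its visits to $f$ and simulate the pieces one after the other. The initial configuration and all pairs called in these runs form a closed set.

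Propositions~\ref{prop:complete} and~\ref{prop:equiv} now give both claims, with $\lo=(0,0)$ and $\hi=(9,9)$. \qed
\end{proof}

In every SPE of these games, Player~1 wins, since he can exit at once. The least SPE cost of Player~2 is thus at most $9$ if the program accepts, and $\infty$ otherwise. Relaxing the thresholds alone therefore does not restore decidability.

\begin{corollary}
If the guards $x=0$ and $0<x\le2$ are also allowed, it is $\Sigma^1_1$-hard to decide whether such a game has an SPE at all.
\end{corollary}

\begin{proof}
Add an initial location of Player~2 with rates $(1,1)$. One transition, with guard $x=0$, leads to $[q_0]$. Another, with guard $0<x\le2$ and weights $(0,10)$, leads to a sink in $\Goal_2$. If the program accepts, entering $[q_0]$ and playing the SPE of Proposition~\ref{prop:complete} is an SPE. Otherwise, in any SPE, entering $[q_0]$ costs Player~2 $\infty$. His other moves cost $10+d$ with $d>0$, so he has no best move. \qed
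\end{proof}

\subsection{Complexity of the gap problem}

\begin{theorem}\label{thm:gap}
The gap problem for one-clock priced timed games with non-negative prices is EXPTIME-complete. Hardness holds with two players and no reset.
\end{theorem}

\begin{proof}
Membership is Proposition~\ref{prop:upper}. For hardness, we reduce from \emph{countdown games}, and we only produce instances on which the answer is prescribed. Countdown games also give the two-clock lower bound of~\cite{BG}. Here incentives replace the second clock.

A countdown game has finitely many states and transitions $(s,d,s')$, where $d$ is a positive integer. In a configuration $(s,m)$, Eve chooses $d\le m$ such that some transition $(s,d,s')$ exists. Adam chooses such an $s'$, and the game continues from $(s',m-d)$. Eve wins exactly when the counter reaches $0$. With numbers in binary, deciding whether she wins from $(s_0,C)$ is EXPTIME-complete~\cite{JLS}. We may assume that $C\ge1$ and that $d\le C$ in all transitions.

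Take the following program with bound $C$ and initial state $s_0$. A state $s$ is a $\ins{goto}$ that leads either to an $\ins{end}$ state, or to a state $(s,d)$ such that some transition $(s,d,s')$ exists. From $(s,d)$, the program executes $\ins{call}(d,s')$ for every such $s'$, and then $\ins{stop}$. Put
\[
\lo=(0,0),\qquad\hi=(9C,9C),\qquad B=13C,\qquad\eps=\frac1{20(C+1)}.
\]

The pairs $(s,C-2m)$ such that $0\le m\le C$ and Eve wins from $(s,m)$ form a closed set. So if she wins from $(s_0,C)$, Proposition~\ref{prop:complete} gives an SPE within the thresholds.

Conversely, fix an $(\eps,B)$-SPE with finite costs. We let Eve maintain this invariant: if the configuration after $j$ rounds is $(s,m)$, then a clean history ends in $[s]$ at a time $u$ with $|u-(C-2m)|\le10j\eps$. It holds initially by Lemma~\ref{lem:sound}(i), and we always have $j\le C$.

Suppose $m\ge1$. The outcome after this history meets no corridor, so by Lemma~\ref{lem:sound}(ii) it takes its accepting exit by time $u+\eps<C$. It therefore selects some $(s,d)$ rather than $\ins{end}$. By Lemma~\ref{lem:sound}(iv), for every transition $(s,d,s')$ a clean history ends in $[s']$ at a time $z$ with
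\[
|z-(C-2(m-d))|\le10(j+1)\eps\le1/2.
\]
Since $z\le C$, we get $d\le m$. Eve plays $d$, and the invariant is preserved. The counter decreases in every round, so she wins. \qed
\end{proof}

\subsection{Zenoness and open questions}

\paragraph{About Zenoness.}
As in~\cite{BG}, we do not exclude Zeno plays. The equilibria of Proposition~\ref{prop:complete} do not use them as threats: after every history, their outcome reaches a sink in finitely many moves.

\paragraph{Open questions.}
The cap $B$ is what bounds the number of witnesses in Theorem~\ref{thm:transfer}. It has no effect at a history where $b_i(h)<B-\eps$, but we do not know whether the gap problem is decidable without it. We give no upper bound matching Theorem~\ref{thm:undec}. Finally, calls rely on the credibility of threats, so our reductions do not apply to Nash equilibria.

\appendix

\section{Proofs of Section~\ref{sec:grid}}\label{app:grid}

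\subsection{Proof of Lemma~\ref{lem:online}}

The \emph{blocks} are the intervals $[j,j+1]$ for integers $0\le j<M$, and $[M,\infty)$. For a block $J$, let $\nu^J$ be the point of $J$ nearest to $\nu$. A move from $\nu$ to $\nu'$ spends time $\nu'^J-\nu^J$ in $J$.

In a round, call \emph{leader} the game in which the move is made, and \emph{follower} the other one. Suppose that the leader waits in location $\ell$ until the value $\nu'$ of region $r'$, and that the follower has value $\xi$. If $r'$ is a singleton, the answer is forced. Otherwise $r'$ is the interior of a block $J$, and there are two cases.
\begin{itemize}
\item If $\nu'>\sup J-\kappa$, the follower chooses an admissible value that is at least $\xi$ and greater than $\sup J-\kappa$.
\item If $\nu'\le\sup J-\kappa$, the round is \emph{balanced for $J$}. Consider the time spent so far in location $\ell$ within $J$. Let $\lambda$ be this time for the leader, including the present move, minus this time for the follower. If $\lambda<0$, the follower does not wait. If $\lambda\ge0$, it chooses an admissible value in $[\xi^J+\lambda,\,\xi^J+\lambda+\delta]$.
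\end{itemize}

Fix $J$. The rounds form three consecutive phases, each possibly empty. In the first, $r'$ precedes the interior of $J$, and no time is spent in $J$. The second consists of the rounds balanced for $J$. The third begins with the first round of neither kind. From the end of that round on, both values exceed $\sup J-\kappa$, so no later round is balanced for $J$.

We claim that in the second phase the answers are legal and, for each location, the times spent there within $J$ by the two games differ by at most $\delta$. Assume this before a balanced round, so that $\lambda\ge-\delta$.

If $\lambda<0$, the follower has already spent time in $J$. It is thus in region $r'$, and the zero delay is legal. The new difference is $|\lambda|\le\delta$.

If $\lambda\ge0$, then $|\xi^J+\lambda-\nu'|\le n\delta$: the starting values contribute at most $\delta$, and so does each of the other $n-1$ locations. Hence $\xi^J+\lambda\le\sup J-2\delta$, and the required admissible value exists. The new difference is again at most $\delta$. This proves the claim.

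At the end of the second phase, the projections of the two values on $J$ differ by at most $(n+1)\delta\le\kappa$. The next round brings both within $\kappa$ of $\sup J$. So the times it spends in $J$, in a single location, differ by at most $2\kappa$. Afterwards each game spends at most $\kappa$ in $J$.

At every moment, $J$ thus contributes at most $R(n\delta+3\kappa)\le4R\kappa$ to the difference of prices. There are $M+1$ blocks, and the weights are the same in both games. \qed

\subsection{Proof of Lemma~\ref{lem:offline}}

Cut the play after each reset into \emph{passes}, numbered $1,2,\dots$ The \emph{values} of a pass are $0$ and the clock values at which its transitions are taken. We change these values and keep all transitions and regions.

\paragraph{From $\G_\delta$ to $\G$.}
In pass number $p$, put $s=2^{-p}\delta$. Replace a value $\nu$ with region $(j,j+1)$ by $j+s+(1-2s)(\nu-j)$, and a value $\nu$ with region $(M,\infty)$ by $\nu+s$. Keep the values with singleton regions. The new values are non-decreasing, lie in their regions, and have moved by at most $s$.

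Along the pass, the displacement has total variation at most $4s$ per open region. The change in a delay is an increment of the displacement. So the absolute changes of all delays in all passes sum to at most $4(M+1)\delta$, and prices change by at most $\Delta$.

\paragraph{A rounding fact.}
Let $p_1,p_2,\dots$ be a finite or infinite sequence of probability distributions on a finite set. Then there are elements $a_j$ with $p_j(a_j)>0$ such that, for all $a$ and $m$,
\begin{equation}\label{eq:round}
\Big|\,\#\{j\le m: a_j=a\}-\sum_{j\le m}p_j(a)\Big|\le1.
\end{equation}
For a finite sequence, consider the following flow. A source sends one unit to each node $j$. Node $j$ sends $p_j(a)$ to node $(a,j)$. Node $(a,j)$ sends $\sum_{j'\le j}p_{j'}(a)$ to $(a,j+1)$, or to the sink if $j$ is last. By the integrality theorem for flows, some integer flow lies between the floor and the ceiling of this flow on every arc. It selects the required $a_j$. The infinite case follows by K\"onig's lemma.

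\paragraph{From $\G$ to $\G_\delta$.}
A \emph{cell} is a pass together with an interval between consecutive multiples of $\delta$ in which this pass spends positive time. Every move meets finitely many cells, so the cells can be numbered chronologically. Let $p_j(\ell)$ be the fraction of cell $j$ spent in location $\ell$, and let $p_j(\bot)$ be its unused fraction. Choose $a_j$ as in~\eqref{eq:round}.

If $a_j=\bot$, the pass never reaches the right end of cell $j$. We round down all its values inside this cell. If $a_j=\ell$, we choose an interior point of the cell that is interior to a delay spent in $\ell$. Inside the cell, we round down the values before this point and round up those after it. Values already on the grid are kept.

The rounded values are non-decreasing and admissible, and have moved by at most $\delta$. The new play spends all of cell $j$ in location $a_j$, during the move containing the chosen point, or none of it if $a_j=\bot$.

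At the end of any prefix, every cell but at most one is either finished or not begun. By~\eqref{eq:round}, the times spent in each location by the two prefixes differ by at most $2\delta$. So prices differ by at most $2nR\delta\le\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}

Let $\HH$ be the game of $\sigma$ and $\HH'$ the other game. We write $c_j,b_j$ for the quantities of $\sigma$, and $c'_j,b'_j$ for those of $\tau$. A bar denotes the minimum with $B$. The hypothesis gives $\bar c_j\le\bar b_j+\alpha$. If all players other than $j$ follow $\sigma$ along a path $g$ after $h$, then
\begin{equation}\label{eq:bell}
\bar b_j(h)\le\pr_j(g)+\bar b_j(hg).
\end{equation}

\subsubsection*{Choice of the witnesses.}
Let $\eta=\eps/4$. Consider the histories $h$ of $\HH$ whose last move is a reset. The \emph{type} of $h$ consists of its last location and the integers $\lfloor\bar c_j(h)/\eta\rfloor$ and $\lfloor\bar b_j(h)/\eta\rfloor$ for all $j\in\Pi$. For each type that occurs and each player $i$, choose a \emph{witness} of this type at which $\bar b_i$ is within $\Delta$ of its supremum over the type. There are at most $K$ witnesses. For each witness, and for the initial history, fix a copy in $\HH'$ of the outcome of $\sigma$ after it (Lemma~\ref{lem:offline}).

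\subsubsection*{Construction of $\tau$.}
To every history of $\HH'$ we attach a mode and a \emph{shadow}, which is a history of $\HH$ ending in the same location and region. We start in copy mode, with the initial history as shadow.

In \emph{copy mode}, $\tau$ follows the copy fixed for the shadow with which this mode began. The shadow advances along the corresponding outcome of $\sigma$, so the two current vertices are close. If a player deviates, we start Lemma~\ref{lem:online} from these two vertices, extend the shadow by the answer to his move, and enter mirror mode.

In \emph{mirror mode}, $\tau$ prescribes the answer of Lemma~\ref{lem:online} to the move that $\sigma$ makes after the shadow. If this answer is played, the shadow is extended by the move of $\sigma$. If another move is played, the shadow is extended by the answer to that move.

Mirror mode ends with its first reset, which may be the deviating move that started it. A \emph{switch} then occurs: the shadow is replaced by the witness chosen for its type and for the last player who deviated. Copy mode begins anew. The behavior of $\tau$ after a switch depends only on the witness and on later moves.

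Within one period of either mode, a path and its shadow have prices within $2\Delta$ of each other, since the path is the difference of two prefixes. The outcome of $\tau$ is a copy of that of $\sigma$, so it has the required winners and costs. It remains to check the equilibrium condition at a history $h'$ with shadow $h$, for a player $j$.

\subsubsection*{Cost of following $\tau$.}
We show that
\begin{equation}\label{eq:follow}
\bar c'_j(h')\le\bar c_j(h)+\eta+3\Delta.
\end{equation}
The outcome after $h'$ has at most one switch, and until then its shadow follows $\sigma$. If there is no switch, both plays visit the same locations and $c'_j(h')\le c_j(h)+2\Delta$.

Otherwise, the shadow reaches some $hg$, which is replaced by a witness $h^*$. Then
\[
c_j(h)=\pr_j(g)+c_j(hg),\qquad c'_j(h')\le\pr_j(g)+c_j(h^*)+3\Delta.
\]
Since $h^*$ and $hg$ have the same type, $\bar c_j(h^*)\le\bar c_j(hg)+\eta$. Taking minima with $B$ gives~\eqref{eq:follow}.

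\subsubsection*{Cost of deviating from $\tau$.}
We show that
\begin{equation}\label{eq:deviate}
\bar b_j(h)\le b'_j(h')+\eta+(5K+4)\Delta.
\end{equation}
Take a finite path after $h'$ that ends in $\Goal_j$ and along which the other players follow $\tau$. If there is none, then $b'_j(h')=\infty$. If two switches on the path lead to the same witness, delete the part between them. The other players still follow $\tau$, and the price does not increase. So we may assume that there are at most $K$ switches.

The switches cut the path into at most $K+1$ pieces. Each piece meets at most one period of each mode, so its price is within $4\Delta$ of that of its shadow. Along this shadow, all players other than $j$ follow $\sigma$, and~\eqref{eq:bell} applies.

The first switch lowers $\bar b_j$ of the shadow by at most $\eta$, because it preserves the type. Every later switch is caused by a deviation on the path, hence by Player~$j$. By the choice of witnesses, it lowers $\bar b_j$ by at most $\Delta$. At the end of the path $\bar b_j=0$. Summing, $\bar b_j(h)$ is at most the price of the path plus $4(K+1)\Delta+\eta+K\Delta$. This proves~\eqref{eq:deviate}.

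Combining~\eqref{eq:follow}, the hypothesis and~\eqref{eq:deviate}, we obtain
\[
\bar c'_j(h')\le b'_j(h')+\alpha+2\eta+(5K+7)\Delta\le b'_j(h')+\alpha+\eps.
\]
So $\tau$ is an $(\alpha+\eps,B)$-SPE. \qed

\subsection{Proof of Lemma~\ref{lem:buchi}}

Vertices with the same location and with region $(M,\infty)$ allow the same delays and transitions, so we identify them. An \emph{edge} is a triple $(v,w,v')$ such that some move from $v$ to $v'$ has price vector $w$ after capping each component at $B$. Rates are integers, so all edges are obtained with delays at most $M+B$.

Let $\Lambda=\{0,\delta,\dots,B\}$. A \emph{label} of a vertex $v$ is a pair $(c,b)\in(\Lambda\cup\{\infty\})^\Pi\times\Lambda^\Pi$ such that, for every $j$, we have $\min(B,c_j)\le b_j+\alpha$, and $c_j=b_j=0$ if $v$ is in $\Goal_j$. The value $c_j=B$ stands for a finite cost of at least $B$. Define $w\oplus c$ componentwise as $\min(B,w_j+c_j)$ if $c_j$ is finite, and as $\infty$ otherwise.

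Prover and Challenger play on labeled vertices $(v,c,b)$. Let $i$ own $v$. Prover proposes an edge $(v,w,v')$ and a label $(c',b')$ of $v'$ with
\[
c=w\oplus c',\qquad b\le w+b'.
\]
Challenger may accept, and the game moves to $(v',c',b')$. He may instead \emph{object} by naming any edge $(v,w'',v'')$. Prover must then choose a label $(c'',b'')$ of $v''$ with $b_i\le w''_i+b''_i$, and the game moves there.

Prover loses if he is stuck. He wins an infinite play if, infinitely often, either Challenger objects or the current vertex is in $\Goal_j$ for every $j$ with $c_j<\infty$. This is a B\"uchi game, so it is solvable in time polynomial in its size. That size is within the stated bound.

We claim that the required profile exists exactly when Prover wins from the initial vertex with some label satisfying $\lo\le c\le\hi$. Since $B$ exceeds the finite thresholds, capping a finite cost does not affect these comparisons.

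Given the profile, Prover maintains a history $h$. He uses the label formed by the costs $c_j(h)$, capped when finite, and the numbers $\min(B,b_j(h))$. He proposes the edge of the prescribed move. On an objection, he extends $h$ by a move realizing the named edge. The inequalities hold by~\eqref{eq:bell}. If objections cease, every player with finite cost reaches his target, so Prover wins.

Given a winning strategy of Prover, prescribe a move realizing the proposed edge, and treat every other move as an objection. Let $h$ have label $(c,b)$. The outcome after $h$ has no objection, so the set of finite components of $c$ stays constant along it. By the winning condition and the definition of labels, these are exactly the players who win. The equations $c=w\oplus c'$ then show that $c_j=\min(B,c_j(h))$ for each of them.

Along any deviation of Player~$j$, every step satisfies $b_j\le w_j+b'_j$, and $b_j=0$ in $\Goal_j$. Hence $b_j\le b_j(h)$. The inequality required of labels now shows that the profile is an $(\alpha,B)$-SPE. \qed

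\section{Proofs of Section~\ref{sec:prog}}\label{app:prog}

\subsection{Proof of Proposition~\ref{prop:complete}}

\subsubsection*{A default punishment.}
Let $\pi$ be the following positional profile. It waits only when a guard forces it to. It takes the default exit wherever there is one, the call transition at offers, and the only transition elsewhere.

\begin{lemma}\label{lem:default}
The profile $\pi$ is an SPE from every vertex with $u\in[-C,C]$.
\end{lemma}

\begin{proof}
We check one-step deviations. Waiting $d$ before a default exit with function $\theta$ gives its owner the surplus $3d+\theta(u+d)\ge\theta(u)$. Waiting $d$ before a call transition gives Player~1 the surplus $3d-3D(u+d)\ge-3D(u)$.

Every other transition from a checkpoint of Player~1 or from an offer leads to a checkpoint of Player~2, and so costs Player~1 $\infty$. Every corridor leads to a checkpoint of Player~1, so Player~2 has cost $\infty$ there whatever he does.

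Finally, consider a checkpoint of Player~2 or a reply, where his default exit costs him at most $12C$. Moving to a corridor or an entry costs him $\infty$. Moving to an offer costs him at least $13C$. An accepting exit gives him a surplus of at least $0$, which is what his default exit gives at that location. \qed
\end{proof}

\subsubsection*{Plans.}
Let $X$ be a closed set containing $(q_0,-C)$. For each $(q,u)\in X$, fix a terminating run whose called pairs are in $X$. The \emph{plan} of $(q,u)$ is the play from $[q]$ at time $u$ that follows this run, takes no call transition, and ends with the accepting exit. Before that exit, it waits only in the corridors of multiplications. For $\ins{mult}(\mu)$ entered at time $u$, it waits $d=(\mu-1)u/2\ge0$ in each of the two corridors.

Between these corridors, the time is $m=(\mu+1)u/2$ and the surpluses are $(d,-d)=(am,-am)$. At all other checkpoints, and at offers, the surpluses are $(0,0)$. So a plan has the following property.
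\begin{quote}
$(\ast)$ At every location with a default exit, the surplus of the owner is at most what he gets by taking this exit at once.
\end{quote}

\subsubsection*{Punishing a call.}
Suppose that a plan reaches the offer of $\ins{call}(D,p)$ at time $u$, and that Player~1 takes the call transition after a delay $e$. The call is \emph{early} if $D(u)>0$ and $e\le D(u)$. In this case $(p,u+2D(u))\in X$. Put
\[
u'=u+e,\qquad d_1=D(u'),\qquad d_2=2D(u)-e-d_1.
\]
For both forms of $D$, we have $d_1>0$ and $0\le D(u)-d_1\le e/4$. Hence $d_2\ge D(u)-e\ge0$, and
\begin{equation}\label{eq:early}
-e\le d_2-d_1\le0.
\end{equation}

The \emph{punishment plan} goes through the branch. It waits $d_1$ in the first corridor, $d_2$ in the second, and nowhere else. It reaches $[p]$ at time $u+2D(u)$ and continues with the plan of that configuration.

The surpluses are $(d_2,0)$ at the two checkpoints of the branch, and $(d_2-d_1,-D(u'))$ at the reply. By~\eqref{eq:hat} and~\eqref{eq:early}, $d_2\le d_1=\widehat D(u'+d_1)$. So the punishment plan also satisfies~$(\ast)$.

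\subsubsection*{The equilibrium.}
The profile $\sigma$ starts with the plan of $(q_0,-C)$. When Player~1 leaves the current plan by an early call, the punishment plan becomes the current plan. After any other deviation, $\sigma$ plays $\pi$ forever. Each player has cost $\beta(-C)=9C$.

By Lemma~\ref{lem:default}, it suffices to check one-step deviations from a current plan. At a location with a default exit, a deviation is followed by $\pi$. By Lemma~\ref{lem:default} it is no better than exiting at once, and by $(\ast)$ this is no better than the plan. In a corridor, a deviation costs Player~2 $\infty$. After an exit, no choice affects the costs.

At an offer, the plan gives Player~1 surplus $0$. A deviation that is not a call costs him $\infty$. An early call gives him the surplus $3e+d_2-d_1\ge0$, by~\eqref{eq:early}. Any other call has $e\ge D(u)$ and is followed by $\pi$, so it gives him
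\[
3e-3D(u+e)\ge3(e-D(u))\ge0.
\]
Hence $\sigma$ is an SPE. \qed

\subsection{Proof of Lemma~\ref{lem:sound}}

Suppose that $h$ ends at time $u$ in a location of Player~$i$ whose default exit gives him the function $\theta$. Since $\beta(u)+\theta(u)+\eps<13C$, the equilibrium condition gives
\begin{equation}\label{eq:exit}
y_i(h)\le\theta(u)+\eps\qquad\text{and}\qquad c_i(h)<13C.
\end{equation}

\subsubsection*{Proof of (i).}
As $c_2(h)$ is finite, Player~1 does not exit at the entry. At the next checkpoint, the cost of Player~2 is below $13C$ by~\eqref{eq:exit}, so no call transition is taken. Outside the branches, only accepting exits let both players win.

\subsubsection*{Proof of (ii).}
Let $S$ be the total time that $\rho$ spends in checkpoints and offers. The two surplus rates sum to $6$ in these locations, and to $0$ in the corridors of multiplications. So $y_1(h)+y_2(h)=6S$.

Let $d\le S$ be the delay at the entry. Applying~\eqref{eq:exit} at the first two checkpoints gives $y_1(h)\le\eps$ and $y_2(h)\le3d+\eps$. Hence $3S\le2\eps$. Moreover $y_1(h)\ge6S-3d-\eps\ge-\eps$ and $y_2(h)\ge6S-\eps\ge-\eps$.

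Notice that (ii) also applies at every later entry of $\rho$, since these histories are clean.

\subsubsection*{Proof of (iii).}
By (ii), $\rho$ does not wait in checkpoints, and $y_1=0$ at all its entries. Let $d_1,d_2$ be the delays in the two corridors. Comparing $y_1$ at the entries before and after them gives $d_1=d_2$. So if $[q']$ is entered at time $u'$, the two middle checkpoints are visited at time $m=(u+u')/2$, with surpluses $(d_2,-d_2)$.

Applying~\eqref{eq:exit} at both gives $d_2=am$. Thus $u'-u=a(u+u')$, that is, $u'=\frac{1+a}{1-a}\,u=\mu u$.

\subsubsection*{Proof of (iv).}
By (ii) at the next entry, the surplus of Player~1 at the offer is at least $-\eps$. Let $g$ be the history in which he takes the call transition at once. This move is free for him, and $\beta(u)\le13C$. So the equilibrium condition at the offer, and~\eqref{eq:exit} at the reply, give
\begin{equation}\label{eq:reply}
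y_1(g)\ge-2\eps,\qquad y_2(g)\le-D(u)+\eps.
\end{equation}

Let $e$ be the delay at the reply in the outcome after $g$. Suppose that Player~2 then exits. We get $y_2(g)=3e-D(u+e)\ge3e-D(u)$, so $e\le\eps/3$. Since $D(u)>\eps$, it follows that
\[
y_1(g)=-3D(u+e)\le-3D(u)+\eps/4<-2\eps,
\]
which contradicts~\eqref{eq:reply}.

The outcome therefore reaches $P_1(\widehat D)$, where~\eqref{eq:exit} shows that the cost of Player~1 is finite. That of Player~2 is finite by~\eqref{eq:reply}. So no exit of the branch is taken. The outcome reaches $[p]$ at some time $z$, by a history $h'$ that is clean by (i).

Let $d_1,d_2$ be the delays in the two corridors of the branch, and $s$ the total delay in its two checkpoints. Let $y$ be the surplus of Player~1 on entering $P_1(\widehat D)$, at time $m=u+e+d_1$. Then
\[
y=3s+d_2+y_1(h'),\qquad y_1(g)=y-d_1,\qquad y_2(g)=3(e+s)-d_1+y_2(h').
\]
By~\eqref{eq:reply} and (ii),
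\begin{equation}\label{eq:squeeze}
D(u)+3(e+s)-2\eps\le d_1\le y+2\eps.
\end{equation}
In particular $m\ge u+D(u)-2\eps$. The slope of $\widehat D$ lies in $[-1/3,0]$, so~\eqref{eq:exit} and~\eqref{eq:hat} give $y\le\widehat D(m)+\eps\le D(u)+2\eps$.

Substituting in~\eqref{eq:squeeze}, and using $d_2=y-3s-y_1(h')$ with $|y_1(h')|\le\eps$, we obtain
\[
0\le e+s\le2\eps,\qquad-2\eps\le d_1-D(u)\le4\eps,\qquad-5\eps\le d_2-D(u)\le3\eps.
\]
Since $z-u=e+s+d_1+d_2$, we conclude that $|z-u-2D(u)|\le9\eps$. \qed

\end{document}
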